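# Correctness of Automatic Differentiation via a Change of Scalars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Huot, Staton and Vákár that forward-mode automatic differentiation computes the tangent map of a program. As in their work, the language is simply typed and total, with higher order functions, algebraic data types and everywhere smooth primitives, and the program has first order inputs and output. We run the program with smooth functions in place of real numbers. Evaluation at a point is a homomorphism from these scalars to the reals. Evaluation together with a directional derivative is a homomorphism to the dual numbers. The theorem follows because such programs commute with homomorphisms, a classical fact that involves no calculus and that we prove in full. The proof needs no diffeologies, gluing, normalization or relations between curves. The same fact gives the correctness of their continuation-based method.

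## 1 Introduction

Forward-mode automatic differentiation (AD) replaces each real number in a program by a pair, holding a value and a tangent, and changes the arithmetic to match. The rest of the program is left alone. Huot, Staton and Vákár [5, Thm. 2] proved that this translation $\mathcal D$ is correct for a typed higher order language with variants, lists and smooth primitives: if a program $t$ has first order inputs and output, then $\mathcal Dt$ denotes the tangent map of the function denoted by $t$. The aim of this paper is to give a simpler proof of that theorem.

The programs $t$ and $\mathcal Dt$ are the same code, run on two kinds of scalars. We compare each of them with a third run, in which the scalars are smooth functions (Fig. 1).

$$
\boxed{\ t\text{ over }\mathbb R\ }
\ \xleftarrow{\ \ f\,\mapsto\, f(x)\ \ }\
\boxed{\ t\text{ over }C^\infty(\mathbb R^n)\ }
\ \xrightarrow{\ \ f\,\mapsto\,(f(x),\ \nabla f(x)\cdot v)\ \ }\
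\boxed{\ t\text{ over dual numbers}\ }
$$

*Fig. 1. Overview of the proof. Both arrows are homomorphisms of scalars.*

**Smooth functions as scalars.** Consider a program that turns a list $l$ of weights into a chain of neurons, and applies the chain to an input $z$. With $\varsigma$ for the sigmoid function, it is

$$
\big(\mathbf{fold}\ l\ \mathbf{with}\ \{\,\mathsf{nil}\to\lambda y.\,y\ \mid\ \mathsf{cons}(w;g)\to\lambda y.\,\varsigma(w*g\,y)\,\}\big)\ z .
$$

Since $*$ and $\varsigma$ act pointwise on functions, we can run it on $l=[\pi_1,\pi_2]$ and $z=\pi_3$, where the $\pi_i$ are the coordinate functions of $\mathbb R^3$. The result is the smooth function $f=\varsigma(\pi_1\cdot\varsigma(\pi_2\cdot\pi_3))$. The left arrow of Fig. 1 says that the original program computes $f$ on lists of length two. The right arrow says that the translated program computes $f$ and its derivative. We never have to say what the derivative of the intermediate function $g$ is.

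**Related work and context.** The proof in [5,6] defines, at every type, a relation between curves and their intended tangent curves. For functions and products this is done by hand, and Barthe et al. [2] give a similar syntactic argument. The full theorem is obtained by categorical gluing over diffeological spaces. Lucatelli Nunes and Vákár [8] relate $\mathbb R^n$-indexed families of values instead. They describe their relation in elementary terms, and they also treat partiality and recursion. The idea of testing a program on the identity of $\mathbb R^n$, which yields differentiability without diffeologies, appears there and in [12]. A different approach, used for reverse mode in [1,4], reduces the program to a first order one and shows that AD respects reduction. We compare these proofs with ours in §6.

Our ingredients are known. Lemma 1 is a case of the abstraction theorem of Plotkin and Reynolds [10,11], specialized to the graph of a function in the manner of Wadler [14]. Smooth functions and dual numbers are basic examples of $C^\infty$-rings [9], and Ishii [7] describes AD in those terms. Van den Berg et al. [3] derive AD for first order expressions from semiring homomorphisms. De Vilhena and Pottier [13] specify an AD library for clients that are assumed to compute one fixed expression in every semiring. Our contribution is to observe that, with $C^\infty(\mathbb R^n)$ as the scalars, the full theorem of [5] needs only the ordinary homomorphism lemma.

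**Summary of contributions.** For the total language with smooth primitives described in §2:

- We isolate all reasoning about higher order functions and data types in one lemma, which does not mention differentiation (§3).
- We deduce in a few lines that every program between first order types is smooth and that $\mathcal D$ computes its tangent map (Thm. 1). This includes [5, Thm. 2].
- We deduce the corresponding result for continuation-based AD, [5, Thm. 3], with no further induction (Thm. 2).

As in [5], we write $f;g$ for the composite "first $f$, then $g$".

## 2 A forward-mode AD translation

**Language.** Fix a set of operation symbols. Each symbol $\mathsf{op}$ has an arity $r\ge0$ and names a smooth function $\mathbb R^r\to\mathbb R$, which we also write $\mathsf{op}$. The basic examples are the real constants, $+$, $*$ and $\varsigma(x)=1/(1+e^{-x})$. Types and terms are

$$
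\begin{aligned}
\tau,\sigma&::=\mathbf{real}\ \mid\ \sigma\to\tau\ \mid\ \delta\\
t,s&::=x\ \mid\ \mathsf{op}(\vec t\,)\ \mid\ \lambda x.\,t\ \mid\ t\,s\ \mid\ \ell(\vec t;\vec s\,)\ \mid\ \mathbf{fold}\ t\ \mathbf{with}\ \{\ell(\vec x;\vec y\,)\to s_\ell\}_\ell .
\end{aligned}
$$

A *data type* $\delta$ is given by finitely many constructors $\ell$. Each has a finite list $\vec\tau$ of previously formed *field types* and a finite number of *recursive arguments*. The term $\ell(\vec t;\vec s\,)$ has type $\delta$ when the $\vec t$ have the field types and the $\vec s$ have type $\delta$. A fold has type $\sigma$ when $t:\delta$ and each $s_\ell$ has type $\sigma$ in the context extended by $\vec x:\vec\tau$ and by one variable $y_j:\sigma$ for each recursive argument. Operations take and return reals. Variables and functions are typed as usual.

This notation covers the three data type formers of [5] at once.

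- A product $\tau_1*\dots*\tau_n$ has one constructor, with $n$ fields.
- A variant has one constructor for each label, each with one field.
- The type $\mathbf{list}(\tau)$ has the constructors $\mathsf{nil}$ and $\mathsf{cons}$, the latter with one field and one recursive argument.

For products and variants, fold is pattern matching, and we write it as $\mathbf{case}$. For lists it is the list fold. Allowing only these three formers gives the language of [5]. Everything below applies both to that language and to the one with all data types.

**The macro.** Put $\mathcal D(\mathbf{real})=\mathbf{real}*\mathbf{real}$ and

$$
\mathcal D(\mathsf{op}(t_1,\dots,t_r))=\mathbf{case}\ \mathcal Dt_1\ \mathbf{of}\ \langle x_1,v_1\rangle\to\cdots\ \mathbf{case}\ \mathcal Dt_r\ \mathbf{of}\ \langle x_r,v_r\rangle\to u_{\mathsf{op}} .
$$

Here $u_{\mathsf{op}}$ is a chosen term in the fresh variables $x_i,v_i$. As in [5], it is required to compute the *dual number operation*

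$$
\big((x_1,v_1),\dots,(x_r,v_r)\big)\ \longmapsto\ \Big(\mathsf{op}(x),\ \sum_{i=1}^r\partial_i\mathsf{op}(x)\,v_i\Big).\tag{1}
$$

For the basic operations these terms are

$$
\langle c,0\rangle,\qquad\langle x_1+x_2,\ v_1+v_2\rangle,\qquad\langle x_1*x_2,\ x_1*v_2+v_1*x_2\rangle,
$$

$$
\mathbf{let}\ y=\varsigma(x_1)\ \mathbf{in}\ \langle y,\ v_1*y*(1-y)\rangle .
$$

The macro fixes variables and commutes with every other type and term former. It sends $\Gamma\vdash t:\tau$ to $\mathcal D\Gamma\vdash\mathcal Dt:\mathcal D\tau$.

## 3 Semantics over different scalars

**Models.** We need only the usual equations of a denotational semantics.

**Definition 1.** A *model* $M$ assigns a set $M(\tau)$ to each type, as follows.

- $M(\mathbf{real})$ is a set of *scalars*, with a function $\mathsf{op}^M:M(\mathbf{real})^r\to M(\mathbf{real})$ for each operation.
- $M(\sigma\to\tau)$ is some set of functions from $M(\sigma)$ to $M(\tau)$.
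- $M(\delta)$ is the set of finite trees $\ell(\vec a;\vec u\,)$ with fields $a_i\in M(\tau_i)$ and subtrees $u_j\in M(\delta)$.

A context is interpreted as the product of its types. To each term $\Gamma\vdash t:\tau$ the model assigns a function $M(t):M(\Gamma)\to M(\tau)$, depending only on the variables free in $t$, such that

$$
\begin{aligned}
M(x)\rho&=\rho(x), &
M(\mathsf{op}(\vec t\,))\rho&=\mathsf{op}^M(M(\vec t\,)\rho),\\
(M(\lambda x.t)\rho)(a)&=M(t)(\rho,a), &
M(t\,s)\rho&=(M(t)\rho)(M(s)\rho),\\
M(\ell(\vec t;\vec s\,))\rho&=\ell(M(\vec t\,)\rho;\,M(\vec s\,)\rho), &
M(\mathbf{fold}\ t\ \mathbf{with}\ \{\cdots\})\rho&=F^M_\rho(M(t)\rho).
\end{aligned}
$$

Here functions are applied to vectors entrywise, and $F^M_\rho$ is defined by the recursion

$$
F^M_\rho(\ell(\vec a;\vec u\,))=M(s_\ell)\big(\rho,\vec a,F^M_\rho(\vec u\,)\big).
$$

**Example 1 (Real numbers).** Call a model *standard* if its scalars are $\mathbb R$ with the intended operations. The diffeological semantics of [5] is standard. Its function types consist of the smooth maps, its data are tuples, tagged values and lists, and the equations above are its defining clauses. From now on $[\![-]\!]$ denotes this or any other standard model.

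**Example 2 (Dual numbers).** The assignments $\tau\mapsto[\![\mathcal D\tau]\!]$ and $t\mapsto[\![\mathcal Dt]\!]$ form a model, with scalars $\mathbb R^2$ and operations (1). The equation for operations holds by the choice of $u_{\mathsf{op}}$. Since $\mathcal D$ commutes with the other formers, every other condition is an instance of the same condition for $[\![-]\!]$.

**Example 3 (Smooth functions).** Any set equipped with an interpretation of the operation symbols has a *full model*: take all functions at function types, and read the equations as a recursive definition. Let $C_n$ be the full model over $C^\infty(\mathbb R^n)$, with

$$
\mathsf{op}^{C_n}(g_1,\dots,g_r)=\big(x\mapsto\mathsf{op}(g_1(x),\dots,g_r(x))\big).
$$

**Changing the scalars.** A type or context is *first order* if it involves no function types. A value of first order type is a finite tree of constructors with scalars at some of its leaves. Erasing the scalars leaves a *shape* $S$ with some number $n\ge0$ of holes. The value can thus be written uniquely as $S[a_1,\dots,a_n]$, reading the holes from left to right. For instance, the input in §1 has shape $([\square,\square],\square)$. The shapes of a type are the same in every model.

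A *homomorphism* from $M$ to $N$ is a function $h:M(\mathbf{real})\to N(\mathbf{real})$ such that $h(\mathsf{op}^M(\vec a))=\mathsf{op}^N(h\vec a)$ for every operation. This is a condition on scalars only.

**Lemma 1 (Change of scalars).** *Let $h$ be a homomorphism from $M$ to $N$, and let $\Gamma\vdash t:\tau$ with $\Gamma$ and $\tau$ first order. Then*

$$
M(t)\,S[a_1,\dots,a_n]=S'[b_1,\dots,b_m]
\quad\Longrightarrow\quad
N(t)\,S[ha_1,\dots,ha_n]=S'[hb_1,\dots,hb_m].
$$

*Proof.* Define a relation $\sim$ between $M(\tau)$ and $N(\tau)$, for all types $\tau$, by recursion on types and trees:

- at $\mathbf{real}$, $a\sim a'$ means $h(a)=a'$;
- at function types, $f\sim f'$ means that $a\sim a'$ implies $f(a)\sim f'(a')$;
- at data types, $\ell(\vec a;\vec u\,)\sim\ell'(\vec a';\vec u')$ means $\ell=\ell'$, $\vec a\sim\vec a'$ and $\vec u\sim\vec u'$.

Vectors and environments are related entrywise. At a first order type only the first and third clauses occur, so $S[\vec a]$ is related to $S[h\vec a]$ and to nothing else. It therefore suffices to show, for terms of all types in all contexts, that

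$$
\rho\sim\rho'\quad\text{implies}\quad M(t)\rho\sim N(t)\rho' .
$$

We use induction on the typing derivation of $t$.

For a variable this is the assumption. For an operation it follows from the induction hypothesis because $h$ is a homomorphism. For an application or a constructor it follows from the induction hypothesis and the second or third clause.

For $\lambda x.t$, let $a\sim a'$. Then $(\rho,a)\sim(\rho',a')$, so $M(t)(\rho,a)\sim N(t)(\rho',a')$, as the second clause requires.

For a fold, the trees being folded are related by the induction hypothesis. So it suffices to show that $u\sim u'$ implies $F^M_\rho(u)\sim F^N_{\rho'}(u')$, which we do by an inner induction on $u$. Write $u=\ell(\vec a;\vec u\,)$ and $u'=\ell(\vec a';\vec u')$. The inner hypothesis gives

$$
\big(\rho,\vec a,F^M_\rho(\vec u\,)\big)\sim\big(\rho',\vec a',F^N_{\rho'}(\vec u')\big),
$$

and the outer hypothesis for $s_\ell$ gives $F^M_\rho(u)\sim F^N_{\rho'}(u')$. ∎

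## 4 Correctness of forward AD at all first order types

**Tangent bundles.** To state the theorem we recall its geometric setting. For first order $\tau$, the manifold $[\![\tau]\!]$ is built from $\mathbb R$ by finite products and countable disjoint unions. It has one component for each shape $S$, parametrized by the chart $x\mapsto S[x]$ with $x\in\mathbb R^n$.

A tangent vector is the class $[\gamma]$ of a smooth curve, where two curves are identified if they have the same position and velocity at $0$. The tangent vectors of a manifold $X$ form its tangent bundle $\mathcal TX$. A smooth map $g$ acts on them by $\mathcal Tg[\gamma]=[\gamma;g]$. The canonical isomorphism $\phi_\tau:[\![\mathcal D\tau]\!]\to\mathcal T[\![\tau]\!]$ reads dual numbers as position and velocity:

$$
\phi_\tau\big(S[(x_1,v_1),\dots,(x_n,v_n)]\big)=\big[\theta\mapsto S[x+\theta v]\big].\tag{2}
$$

In [5], $\phi$ is defined by this formula at $\mathbf{real}$, by tupling curves at products, and by including a summand at disjoint unions. Unfolding that definition gives (2), since a tuple of straight lines is a straight line.

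**Theorem 1 (Semantic correctness of $\mathcal D$).** *Let $[\![-]\!]$ be a standard model of the language of §2, such as the diffeological semantics of [5]. Let $\Gamma\vdash t:\tau$ with $\Gamma$ and $\tau$ first order. The subterms of $t$ may have any types. Then $[\![t]\!]$ is a smooth map of manifolds, and the following square commutes.*

$$
\begin{array}{ccc}
[\![\mathcal D\Gamma]\!] & \xrightarrow{\ \ [\![\mathcal Dt]\!]\ \ } & [\![\mathcal D\tau]\!]\\[2pt]
{\scriptstyle\phi_\Gamma}\big\downarrow & & \big\downarrow{\scriptstyle\phi_\tau}\\[2pt]
\mathcal T[\![\Gamma]\!] & \xrightarrow{\ \ \mathcal T[\![t]\!]\ \ } & \mathcal T[\![\tau]\!]
\end{array}
$$

*Proof.* Fix a shape $S$ of $\Gamma$, with $n$ holes. Run $t$ in $C_n$ on the coordinate functions. The result has the form

$$
C_n(t)\,S[\pi_1,\dots,\pi_n]=S'[f_1,\dots,f_m]
$$

for some shape $S'$ and some $f_1,\dots,f_m\in C^\infty(\mathbb R^n)$.

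Let $x,v\in\mathbb R^n$. The map $g\mapsto g(x)$ is a homomorphism from $C_n$ to $[\![-]\!]$, because the operations of $C_n$ are pointwise. The map $g\mapsto(g(x),\nabla g(x)\cdot v)$ is a homomorphism from $C_n$ to $[\![\mathcal D-]\!]$, by (1) and the chain rule

$$
\nabla\big(\mathsf{op}^{C_n}(\vec g\,)\big)(x)\cdot v=\sum_i\partial_i\mathsf{op}(\vec g(x))\,\big(\nabla g_i(x)\cdot v\big).
$$

These two maps send $\pi_i$ to $x_i$ and to $(x_i,v_i)$ respectively. So Lemma 1 gives

$$
\begin{aligned}
[\![t]\!]\ S[x_1,\dots,x_n]&=S'[f_1(x),\dots,f_m(x)],\\
[\![\mathcal Dt]\!]\ S[(x_1,v_1),\dots,(x_n,v_n)]&=S'\big[(f_1(x),\nabla f_1(x)\cdot v),\dots,(f_m(x),\nabla f_m(x)\cdot v)\big].
\end{aligned}
$$

By the first equation, $[\![t]\!]$ is given on the component $S$ by the smooth map $f=(f_1,\dots,f_m)$. Hence $\mathcal T[\![t]\!]$ sends the tangent vector (2) to the class of the curve $\theta\mapsto S'[f(x+\theta v)]$. The second equation says that $[\![\mathcal Dt]\!]$ returns the position and velocity of this curve at $0$. As $S$, $x$ and $v$ were arbitrary, $[\![t]\!]$ is smooth and the square commutes. ∎

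## 5 The continuation-based translation

Fix $k\ge1$. The second macro of [5] has $\overleftarrow{\mathcal D}_k(\mathbf{real})=\mathbf{real}*(\mathbf{real}\to\mathbf{real}^k)$. It translates an operation to code that computes

$$
\big((x_1,\kappa_1),\dots,(x_r,\kappa_r)\big)\ \longmapsto\ \Big(\mathsf{op}(x),\ z\mapsto\sum_i\kappa_i\big(\partial_i\mathsf{op}(x)\,z\big)\Big),\tag{3}
$$

and it commutes with all other formers. As in Example 2, $[\![\overleftarrow{\mathcal D}_k-]\!]$ is a model with operations (3).

The inputs and outputs of this method carry $k$ tangents per scalar. Let $W$ be the full model over $\mathbb R\times\mathbb R^k$, with operations given by (1) for vectors $v_i\in\mathbb R^k$. For first order $\tau$, the set $W(\tau)$ is the one written $[\![\overrightarrow{\mathcal D}_k\tau]\!]$ in [5]. Define maps of scalars

$$
\mathrm{lam}(x,v)=(x,\ z\mapsto zv),\qquad\mathrm{ev}(x,\kappa)=(x,\kappa(1)),\qquad p_j(x,v)=(x,v^{(j)}),
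$$

where $v^{(j)}$ is the $j$th entry of $v$. Extend them to first order values by applying them to every scalar. Then $\mathrm{lam}$ and $\mathrm{ev}$ are the denotations of the wrapper programs $\mathrm{lamR}^k$ and $\mathrm{evR}^k$ of [5].

Let $\mathcal T^kX$ consist of the $k$-tuples of tangent vectors at a common point of $X$, and let $\mathcal T^kg$ apply $\mathcal Tg$ to each entry. The canonical isomorphism $\phi^k_\tau:W(\tau)\to\mathcal T^k[\![\tau]\!]$ has $j$th component $p_j;\phi_\tau$.

**Theorem 2 (Semantic correctness of $\overleftarrow{\mathcal D}_k$).** *Under the hypotheses of Theorem 1,*

$$
\mathrm{lam};[\![\overleftarrow{\mathcal D}_kt]\!];\mathrm{ev};\phi^k_\tau\ =\ \phi^k_\Gamma;\mathcal T^k[\![t]\!].
$$

*Proof.* Putting $\kappa_i(z)=zv_i$ in (3) gives the continuation $z\mapsto z\sum_i\partial_i\mathsf{op}(x)v_i$. So $\mathrm{lam}$ is a homomorphism from $W$ to $[\![\overleftarrow{\mathcal D}_k-]\!]$. By Lemma 1, and since $\mathrm{lam};\mathrm{ev}$ is the identity,

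$$
\mathrm{lam};[\![\overleftarrow{\mathcal D}_kt]\!];\mathrm{ev}=W(t);\mathrm{lam};\mathrm{ev}=W(t).
$$

Each $p_j$ is a homomorphism from $W$ to $[\![\mathcal D-]\!]$. By Lemma 1 and Theorem 1,

$$
W(t);p_j;\phi_\tau=p_j;[\![\mathcal Dt]\!];\phi_\tau=p_j;\phi_\Gamma;\mathcal T[\![t]\!].
$$

These are the $k$ components of the required equation. ∎

## 6 Discussion and future work

**Summary.** On each input shape, a single run over $C^\infty(\mathbb R^n)$ determines both the program and its translation. The proof of Theorem 1 is one induction on terms followed by the chain rule. It uses the definitions of [5] but none of the lemmas behind their correctness proof.

**Connection to earlier proofs.** Lemma 1 is still proved by a logical relation. It is the textbook relation between individual values, and it knows nothing about real numbers. What disappears is the relational theory specific to AD. Even when written without categories and restricted to our language, the arguments of [5,6,8] need three things that ours does not.

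- They relate *parametrized families* of values at every type, with differentiation built into the relation, and prove a fundamental lemma for those families. Here the parameters are inside the scalars, so the induction never sees them.
- They must identify that relation with the tangent construction at first order types. Here the relation at those types just relabels leaves, and derivatives are taken only of the functions $f_j:\mathbb R^n\to\mathbb R$.
- They set up a further relation on families for the continuation-based or reverse method. Here the same lemma is applied to other maps of scalars.

The proof in [5] also uses the universal property of the syntactic category and a gluing theorem, and it obtains smoothness separately, from the diffeologies. Here smoothness and the derivative come from the same run.

A proof by reduction in the style of [1,4] needs a normalization theorem, the soundness of reduction, and the compatibility of the macro with reduction. Since lists can be folded at higher types, that normalization theorem would include the one for Gödel's System T. We use no reduction relation.

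**Other language features.** The argument depends on the primitives acting pointwise on $C^\infty(\mathbb R^n)$. A test on the sign of a real does not act in this way, because different points may take different branches. Such tests, partial operations and general recursion lie outside both the theorem of [5] and this paper, and are treated in [8]. We leave open whether germs of smooth functions, used as scalars, give an equally short proof in that setting.
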